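# A SHORT PROOF OF ANGLE CONTRACTION BY POOLING LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At Gaussian initialization, a fully connected ReLU layer followed by average pooling over windows of size $n$ maps two given inputs to features with cosine similarity $1-O(n^{-1})$, with high probability. This is the main theorem of *Contraction Property of Pooling Layer*. We prove it from one inequality about three vectors and one comparison of moments. The proof invokes no concentration theorem and never estimates the denominator of the cosine. It gives explicit constants and a failure probability exponentially small in the number of windows. The same method recovers the $O(1/\log n)$ bound for max pooling and improves it to $O(1/\log^2 n)$ in expectation.

## 1 INTRODUCTION

A randomly initialized network tends to make different inputs look alike. For one wide ReLU layer, the effect is described by the arccosine kernel of Cho & Saul (2009); see also Daniely et al. (2016). Jakub & Nica (2024) follow it through many layers, and Nachum et al. (2022) study it for convolutional layers. Anonymous (n.d.), called the *source paper* below, identified pooling as another cause of this angle contraction. Its main result, Theorem 4.1, says that average pooling in a fully connected network brings the cosine similarity within $O(n^{-1})$ of one, whatever the two inputs are.

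The original proof controls a ratio: the squared distance between the two features, divided by the product of their norms. For the numerator, it estimates the sub-Gaussian norm of a sum, converts this to a sub-exponential norm, and applies Bernstein's inequality. For the denominator, it applies Bernstein's inequality again, together with Hoeffding's inequality. A union bound joins the estimates. The max pooling case also uses the Borell–TIS inequality and Talagrand's $L^1$–$L^2$ inequality.

### 1.1 CONTRIBUTION

Two observations replace these tools. First, comparing both features with one deterministic vector bounds $1-\rho$ by a sum of squares, with no random denominator. Second, after symmetrization, deleting the ReLU can only increase the even moments of a pooled coordinate. What remains is the integral $\mathbb E e^{g^2/4}=\sqrt2$ for a standard normal $g$.

The results are the following.

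1. We prove the average pooling theorem for all input dimensions, window sizes and numbers of windows, with an exponential tail bound. Appendix A is the entire proof. It uses nothing beyond the Cauchy–Schwarz, Jensen and Markov inequalities.
2. We prove the max pooling theorem by changing one step. We also obtain a better rate in expectation, which confirms the source paper's suspicion that its rate is not optimal.
3. For completeness, we give a short proof of the source paper's remaining theorem, on Gaussian images. We also show that its corollary on convolutional max pooling is false as stated.

### 1.2 RELATED WORK

The closest work is the source paper, which contains the only earlier proof of the theorem known to us. The explanation that pooling keeps the mean and reduces the variance is already there. Mitra & Kumar (2026) use the same mechanism to describe mean-pooled transformer states in a signal-plus-noise model. Kernels of pooling layers are studied by Xiao et al. (2020) and Martens et al. (2021). Nachum et al. (2022) prove concentration of the cosine similarity for a random convolutional layer without pooling.

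Our ingredients are classical, and the contribution is the route through them. Inequality (3) below is a form of the two-vector case of Selberg's inequality (Bombieri, 1971). The moment comparison is an elementary instance of symmetrization and contraction (Ledoux & Talagrand, 1991). Centering a maximum at a quantile is standard in extreme value theory, and squared Gaussian maxima are studied by Hall (1980). The variance of a Gaussian maximum is well known to be $O(1/\log n)$; see Boucheron & Thomas (2012). These references are for credit only, since every estimate we need is proved below.

### 1.3 NOTATION

| Symbol | Meaning |
|---|---|
| $\langle u,v\rangle$, $\lVert u\rVert$ | Euclidean inner product and norm, with arrays read as vectors |
| $\rho(u,v)$ | Cosine similarity $\langle u,v\rangle/(\lVert u\rVert\lVert v\rVert)$, set to $0$ if $u=0$ or $v=0$ |
| $r$ | The ReLU $r(s)=\max(0,s)$, acting on each entry |
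| $\mathbf 1$ | The all-ones vector in $\mathbb R^m$ |
| $g,g_j,g_j'$ | Independent standard normal variables |
| $\mu$ | $\mathbb E\,r(g)=1/\sqrt{2\pi}$ |

Since $\mathbb E\,r(g)^2=1/2$, we have $\operatorname{Var}r(g)=(\pi-1)\mu^2$. Our features have nonnegative entries, so the convention for zero vectors is the least favorable one. In particular, any bound that gives $1-\rho<1$ also shows that both features are nonzero.

## 2 THE PROBLEM SETTING

In the fully connected network (FCN), $W$ is an $mn\times d_{in}$ matrix of i.i.d. standard normal entries. Its rows are divided into disjoint windows $P_1,\dots,P_m$ of size $n$. The **average pooling feature** $\mathcal A_x\in\mathbb R^m$ and the **max pooling feature** $\mathcal M_x\in\mathbb R^m$ have coordinates

$$(\mathcal A_x)_i=\frac1n\sum_{j\in P_i}r\big((Wx)_j\big),\qquad (\mathcal M_x)_i=\max_{j\in P_i}r\big((Wx)_j\big). \tag{1}$$

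As in the source paper, the inputs $x,y$ are fixed before $W$ is drawn. Rescaling an input by a positive number does not change the direction of its feature, so we may assume $\|x\|=\|y\|=1$. Each of $Wx$ and $Wy$ is then a standard Gaussian vector. Thus each feature has i.i.d. coordinates, whose law does not depend on the input. The features of $x$ and $y$ need not be independent of each other.

In the convolutional network (CNN), the inputs are $d\times d$ images. The kernels $W^1,\dots,W^m$ are $k\times k$ arrays, with $k\le d$, whose entries are all i.i.d. standard normal. Pooling is over all $n=d^2$ positions $p$:

$$(\mathcal A_x)_i=\frac1{d^2}\sum_p r\big((W^i*x)_p\big),\qquad (\mathcal M_x)_i=\max_p r\big((W^i*x)_p\big). \tag{2}$$

We use cyclic convolution, following Nachum et al. (2022). Every patch then has $k^2$ pixels, as the calculation in the source paper assumes.

## 3 EVIDENCE FROM EXACT EXAMPLES

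Two examples show which statements one can hope to prove.

### 3.1 CAN AVERAGE POOLING CONTRACT FASTER?

Not for all inputs. Take orthogonal unit vectors $x,y$ in the FCN. Then $\mathcal A_x$ and $\mathcal A_y$ are independent, and their coordinates have mean $\mu$ and variance $(\pi-1)\mu^2/n$. By the law of large numbers, almost surely as $m\to\infty$,

$$1-\rho(\mathcal A_x,\mathcal A_y)\longrightarrow\frac{\pi-1}{n+\pi-1}.$$

The order $n^{-1}$ is therefore optimal.

### 3.2 DOES CONVOLUTIONAL MAX POOLING ALWAYS CONTRACT?

It does not. Let $x$ be the all-ones image, let $y=-x$, and let $s_i$ be the sum of the entries of $W^i$. Then $(\mathcal M_x)_i=r(s_i)$ and $(\mathcal M_y)_i=r(-s_i)$. The two features have disjoint supports, and both are nonzero with probability $1-2^{1-m}$. Hence $\rho(\mathcal M_x,\mathcal M_y)=0$ for every image size. For $k=1$, the example involves no boundary convention.

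Corollary 4.3 of the source paper claims $1-\rho(\mathcal M_x,\mathcal M_y)=O(1/\log n)$ for every pair of images, so it cannot hold without further assumptions.

## 4 THEORETICAL ANALYSIS OF THE CONTRACTION

We begin with the main theorem. The proofs are in the appendices.

**Theorem 4.1.** *In the FCN, let $m,n\ge1$ and let $x,y$ be nonzero. For every $t>0$, with probability at least $1-e^{-t}$,*

$$1-\rho(\mathcal A_x,\mathcal A_y)\le\frac{16\pi}{n}\Big(1+\frac{2t}{m}\Big).$$

*Moreover, $\mathbb E[1-\rho(\mathcal A_x,\mathcal A_y)]\le 2(\pi-1)/n$.*

For example, $1-\rho\le48\pi/n$ with probability at least $1-e^{-m}$. The failure probability displayed in the original proof is $\exp(-c\min(m^2/(4n),\,m/2))$ for an absolute constant $c$. Taking $t=cm/2$ gives the rate $O(n^{-1})$ with a failure probability no larger than this. We thus recover Theorem 4.1 of the source paper at full strength.

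The corresponding statement for max pooling is as follows.

**Theorem 4.2.** *In the FCN, let $m\ge1$, $n\ge2$, and let $x,y$ be nonzero. For every $t>0$, with probability at least $1-e^{-t}$,*

$$1-\rho(\mathcal M_x,\mathcal M_y)\le\frac{10}{\log n}\Big(1+\frac{2t}{m}\Big).$$

*Moreover, $\mathbb E[1-\rho(\mathcal M_x,\mathcal M_y)]\le 24/\log^2 n$.*

The first assertion recovers Theorem 4.2 of the source paper. By Markov's inequality, the second improves its rate to $O(1/\log^2 n)$ at any fixed confidence level.

For random images, consider the mean similarity

$$\mathcal C=\frac{\mathbb E\langle\mathcal A_x,\mathcal A_y\rangle}{\big(\mathbb E\|\mathcal A_x\|^2\,\mathbb E\|\mathcal A_y\|^2\big)^{1/2}},$$

with expectations over both images and kernels.

**Theorem 4.3.** *In the CNN, let all pixels of $x$ and $y$ be i.i.d. standard normal and independent of the kernels. Then $0\le1-\mathcal C\le 9k^2/d^2$. Also, $\rho(x,y)\to0$ and $\rho(r(x),r(y))\to1/\pi$ in probability as $d\to\infty$.*

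For $k\le\sqrt d$, this gives $\mathcal C\ge1-9/d$ and recovers Theorem 4.4 of the source paper. That statement prints $1-O(d)$, while its proof takes $k=\sqrt d$ and concludes $1-O(d^{-1})$.

## 5 DISCUSSION AND LIMITATION

The tail estimate in Theorem 4.1 could also be obtained by quoting Gaussian concentration for Lipschitz functions. That would move the work into a deeper theorem. It is unnecessary here because the ReLU acts on each summand separately, so moments can be compared term by term.

We have not optimized the constants. For small windows, the expectation bound in Theorem 4.1 is more informative than the tail bound. By Section 3.1, its constant is within a factor of two of the best possible. For max pooling, we prove the exponential tail only at the original scale $1/\log n$, and make no such claim at the scale $1/\log^2 n$.

Inequality (3) also applies to CNN features. What can fail there is the concentration of a single pooled coordinate, because all positions in a channel share one kernel. We do not characterize the deterministic images for which this concentration holds.

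## 6 CONCLUSION

In a fully connected network, the pooled feature of each unit input is likely to be close to the same constant vector. One geometric inequality turns this into a bound on the cosine similarity, and the problem reduces to an exponential moment of one coordinate. For average pooling, that moment is bounded by deleting the ReLU. For max pooling, it is bounded directly from the Gaussian tail.

## REFERENCES

Anonymous. Contraction property of pooling layer. Manuscript under double-blind review, n.d.

Enrico Bombieri. A note on the large sieve. *Acta Arithmetica*, 18:401–404, 1971.

Stéphane Boucheron and Maud Thomas. Concentration inequalities for order statistics. *Electronic Communications in Probability*, 17(51):1–12, 2012.

Youngmin Cho and Lawrence Saul. Kernel methods for deep learning. In *Advances in Neural Information Processing Systems*, volume 22, 2009.

Amit Daniely, Roy Frostig, and Yoram Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. In *Advances in Neural Information Processing Systems*, volume 29, 2016.

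Peter Hall. Estimating probabilities for normal extremes. *Advances in Applied Probability*, 12:491–500, 1980.

Cameron Jakub and Mihai Nica. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization, 2024. arXiv:2302.09712.

Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

James Martens, Andy Ballard, Guillaume Desjardins, Grzegorz Swirszcz, Valentin Dalibard, Jascha Sohl-Dickstein, and Samuel S. Schoenholz. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping, 2021. arXiv:2110.01765.

Sibayan Mitra and Dhruv Kumar. Mean-pooled cosine similarity is not length-invariant: Theory and cross-domain evidence for a length-invariant alternative, 2026. arXiv:2605.07345.

Ido Nachum, Jan Hązła, Michael Gastpar, and Anatoly Khina. A Johnson–Lindenstrauss framework for randomly initialized CNNs. In *International Conference on Learning Representations*, 2022. arXiv:2111.02155.

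Lechao Xiao, Jeffrey Pennington, and Samuel S. Schoenholz. Disentangling trainability and generalization in deep neural networks, 2020. arXiv:1912.13053.

## A PROOF OF THEOREM 4.1

*Proof.* **Step 1: remove the denominator.** For $u,v\in[0,\infty)^m$ and $w\in\mathbb R^m$, we claim that

$$\big(1-\rho(u,v)\big)\|w\|^2\le\|u-w\|^2+\|v-w\|^2. \tag{3}$$

Put $\rho=\rho(u,v)\ge0$ and $s=\|u\|^2+\|v\|^2$. Then $\|u+v\|^2=s+2\rho\|u\|\|v\|\le(1+\rho)s$, so

$$2\langle u+v,w\rangle\le2\sqrt{(1+\rho)s}\,\|w\|\le s+(1+\rho)\|w\|^2.$$

The right side of (3) equals $s+2\|w\|^2-2\langle u+v,w\rangle$, and the claim follows.

**Step 2: reduce to one coordinate.** Let each of $X,Y\in\mathbb R^m$ have i.i.d. coordinates distributed as a variable $Z\ge0$. Suppose that $a,\lambda>0$ satisfy

$$\mathbb E\,e^{\lambda(Z-a)^2}\le\sqrt2. \tag{4}$$

By (3) with $w=a\mathbf 1$, convexity of the exponential, and independence within each vector,

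$$\mathbb E\,e^{\lambda ma^2(1-\rho(X,Y))/2}\le\tfrac12\,\mathbb E\,e^{\lambda\|X-a\mathbf 1\|^2}+\tfrac12\,\mathbb E\,e^{\lambda\|Y-a\mathbf 1\|^2}\le2^{m/2}\le e^{m/2}.$$

Markov's inequality gives the first bound below. Taking expectations in (3) gives the second.

$$\mathbf P\Big\{1-\rho(X,Y)>\frac{1+2t/m}{\lambda a^2}\Big\}\le e^{-t},\qquad \mathbb E[1-\rho(X,Y)]\le\frac{2\,\mathbb E(Z-a)^2}{a^2}. \tag{5}$$

**Step 3: remove the ReLU.** For unit inputs, the coordinates of $\mathcal A_x$ and $\mathcal A_y$ are distributed as $Z=\frac1n\sum_{j=1}^n r(g_j)$. Set

$$S=\sum_{j=1}^n\big(r(g_j)-r(g_j')\big),\qquad T=\sum_{j=1}^n(g_j-g_j')\sim\mathcal N(0,2n).$$

Each sum has independent symmetric summands. In the multinomial expansions of $\mathbb E S^{2p}$ and $\mathbb E T^{2p}$, only the terms with all exponents even survive. Since $|r(g_j)-r(g_j')|\le|g_j-g_j'|$, comparing these terms gives $\mathbb E S^{2p}\le\mathbb E T^{2p}$ for every integer $p\ge0$.

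Now $n(Z-\mu)=\mathbb E[S\mid g_1,\dots,g_n]$. Jensen's inequality, followed by the power series of the exponential, yields

$$\mathbb E\,e^{n(Z-\mu)^2/8}\le\mathbb E\,e^{S^2/(8n)}\le\mathbb E\,e^{T^2/(8n)}=\mathbb E\,e^{g^2/4}=\sqrt2.$$

This is (4) with $a=\mu$ and $\lambda=n/8$. Since $\lambda a^2=n/(16\pi)$ and $\mathbb E(Z-\mu)^2=(\pi-1)\mu^2/n$, the bounds (5) are the two assertions of the theorem. $\square$

## B PROOF OF THEOREM 4.2

*Proof.* Only Step 3 changes. For unit inputs, the coordinates are now distributed as $Z=\max(0,g_1,\dots,g_n)$. Write the Gaussian tail as

$$Q(s)=\mathbf P\{g>s\}=\frac{e^{-s^2/2}}{\sqrt{2\pi}}\int_0^\infty e^{-sz-z^2/2}\,dz, \tag{6}$$

and choose $a>0$ with $Q(a)=1/(3n)$. Inserting $az\le(a^2+z^2)/2$ in (6) gives $Q(a)\ge e^{-a^2}/\sqrt8$. Hence $a^2\ge\log n$.

Formula (6) also shows that $e^{s^2/2}Q(s)$ is decreasing. Therefore

$$\mathbf P\{Z^2>a^2+u\}\le nQ\big(\sqrt{a^2+u}\big)\le\tfrac13e^{-u/2}\qquad(u\ge0).$$

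In the other direction, using $1-z\le e^{-z}\le1/(ez)$ for $z>0$,

$$\mathbf P\{Z^2<a^2-u\}=\Big(1-Q\big(\sqrt{a^2-u}\big)\Big)^n\le\exp\big(-\tfrac13e^{u/2}\big)\le\tfrac3e\,e^{-u/2}\qquad(0\le u<a^2).$$

The last event is empty when $u\ge a^2$. Since $\frac13+\frac3e<\frac32$, the variable $D=|Z^2-a^2|$ satisfies $\mathbf P\{D>u\}\le\frac32e^{-u/2}$ for all $u\ge0$. Integrating this bound gives

$$\mathbb E\,e^{D/10}\le1+\frac3{20}\int_0^\infty e^{-2u/5}\,du=\frac{11}8<\sqrt2,\qquad \mathbb E D^2\le3\int_0^\infty ue^{-u/2}\,du=12.$$

Because $Z\ge0$ and $D=|Z-a|(Z+a)$, we have both $(Z-a)^2\le D$ and $(Z-a)^2\le D^2/a^2$. Thus (4) holds with $\lambda=1/10$, and $\mathbb E(Z-a)^2\le12/a^2$. Both assertions follow from (5) and $a^2\ge\log n$. $\square$

## C PROOF OF THEOREM 4.3

*Proof.* The channels are identically distributed, so $\mathcal C=\mathbb E[UV]/\mathbb E[U^2]$, where $U=(\mathcal A_x)_1$ and $V=(\mathcal A_y)_1$. The Cauchy–Schwarz inequality gives $\mathcal C\le1$.

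Condition on the kernel $W=W^1$. Then $U$ and $V$ are independent. Each is an average of $d^2$ variables with mean $\mu\|W\|$ and variance $(\pi-1)\mu^2\|W\|^2$. Two of these variables are independent unless their patches overlap, and a patch overlaps at most $(2k-1)^2$ patches, counting itself. Bounding each remaining covariance by the variance gives

$$\mathbb E[UV\mid W]=\mu^2\|W\|^2,\qquad \mathbb E[U^2\mid W]\le(1+\varepsilon)\mu^2\|W\|^2,\qquad \varepsilon=\frac{(\pi-1)(2k-1)^2}{d^2}.$$

Taking expectations over $W$, we obtain $\mathcal C\ge1/(1+\varepsilon)\ge1-9k^2/d^2$.

The two limits follow from the law of large numbers over the pixels, since $\mathbb E[g_1g_2]=0$ and $\mathbb E[r(g_1)r(g_2)]/\mathbb E[r(g)^2]=2\mu^2=1/\pi$. $\square$
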